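\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\def\R{\mathbb{R}}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\z{\mathbf{z}}
\def\w{\mathbf{w}}
\def\av{\mathbf{a}}
\def\ev{\mathbf{e}}
\def\vv{\mathbf{v}}
\def\S{\mathcal{S}}
\def\T{\mathcal{T}}
\def\Z{\mathcal{Z}}
\def\N{\mathcal{N}}
\def\F{\mathcal{F}}
\def\Out{\mathcal{O}}
\DeclareMathOperator{\soft}{soft}
\DeclareMathOperator{\clip}{clip}

\title{How Many Coordinates Does Proximal Gradient Descent\\
Visit in Compressive Sensing?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jin, Yang and Zhu recover an $s$-sparse signal by taking one soft-thresholded
gradient step for each value in a decreasing schedule of thresholds. Under
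restricted isometry, every iterate has at most $s$ wrong coordinates. We ask
whether these are the same coordinates from one iterate to the next. We show
that, in the worst case over matrices and admissible schedules, $T$ iterations
visit $sT\exp(-\Theta(\sqrt{\log T}))$ distinct coordinates. This almost linear
growth lasts for quasi-polynomially many iterations, and the count saturates at
$s^{\Theta(\log s)}$ whatever the dimension. The lower bound needs no
adversarial schedule: it holds when a geometric schedule is perturbed by
independent relative errors of any fixed size. For perturbations of size
$\varepsilon$, the logarithm of the largest possible count is
$\Theta(\log s+\log_+^2(\varepsilon^2s))$, so the passage from polynomial to
superpolynomial occurs at $\varepsilon=s^{-1/2+o(1)}$. For a Gaussian matrix and
a fixed signal, at most $3s$ coordinates are ever visited, with high probability.
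\end{abstract}

\section{Introduction and Related Work}

Compressive sensing seeks an $s$-sparse vector $\x_*\in\R^d$ from linear
measurements $\y=U\x_*$. Jin, Yang and Zhu~\cite{jyz} view $U^\top(U\x-\y)$ as an
inexact gradient of $\frac12\|\x-\x_*\|_2^2$ and remove its error by soft
thresholding. Their algorithm accepts thresholds $\tau_1,\tau_2,\ldots$ and takes
a single step with each. Under the restricted isometry property (RIP), they prove
geometric convergence and show that no iterate has more than $s$ nonzero entries
outside the support of $\x_*$. The second guarantee concerns one iterate at a
time. In this paper we study the union of the supports over $T$ iterations. This
is the smallest working set on which the run can be reproduced, and its size is
the number of columns of $U^\top U$ that a caching implementation has to form.
The guarantee of~\cite{jyz} bounds it by $s(T+1)$. We prove that this bound can
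always be improved by a factor $\exp(-c\sqrt{\log T})$ for large $T$, that this
is the correct form of the improvement, and that there is also a bound
independent of both $T$ and $d$. A small random perturbation of the thresholds
preserves both guarantees of~\cite{jyz}, but it can change the worst-case size of
the union from polynomial to quasi-polynomial in $s$.

Sparsity in $\ell_1$ regularization has been studied from several directions.
Foucart, Tadmor and Zhong~\cite{ftz} and Foucart~\cite{foucart} bound the support
of a single Lasso minimizer by $O(s)$ under restricted isometry. Hale, Yin and
Zhang~\cite{hyz} and Nutini, Schmidt and Hare~\cite{nsh} show that proximal
gradient descent identifies the active set in finitely many steps. Their results
need a fixed threshold and depend on a nondegeneracy margin, which RIP does not
control. Mutual coherence conditions can exclude wrong coordinates
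altogether~\cite{maleki}, but they require of order $s^2$ measurements. Mairal
and Yu~\cite{my} construct Lasso paths with exponentially many segments. They
count sign patterns of exact minimizers, whereas we count coordinates of iterates.

The closest results are those of~\cite{jyz}, the extension by Yang et
al.~\cite{hpm}, and the homotopy method of Xiao and Zhang~\cite{xz}. All three
bound the sparsity of each intermediate solution. We know of no earlier bound on
the union for general schedules beyond the sum of these bounds, and of no earlier
lower bound for perturbed schedules. Our proofs borrow several ideas. Iterative
thresholding was interpreted as a recurrent network by Gregor and
LeCun~\cite{gl}. Under RIP this network has fading memory in the sense of Boyd
and Chua~\cite{bc}, and we count its states in the way Kolmogorov and
Tikhomirov~\cite{kt} count analytic functions. The lower bound reads the memory
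with random Fourier features~\cite{rr}, and uses the theorem of Rudelson and
Vershynin~\cite{rv} to preserve RIP. For Gaussian matrices we compare with a run
that does not see a wrong column, a device used by Tropp and Gilbert~\cite{tg}.

\section{Algorithm}

Let $\x_*\in\R^d$ have support $\S_*$ of size $s$, let $U\in\R^{m\times d}$, and
let $\y=U\x_*$. We write $[v]_+=\max(v,0)$, $\log_+v=\log\max(v,1)$ and
$\soft(v,\lambda)=\mathrm{sign}(v)[|v|-\lambda]_+$. Scalar functions act on
vectors entrywise.

\begin{definition}[RIP constants~\cite{ct}]
The constant $\delta_k$ is the least number with
$|\|U\x\|_2^2-\|\x\|_2^2|\le\delta_k\|\x\|_2^2$ for all $k$-sparse $\x$. The
constant $\theta_{s,s}$ is the least number with
$|\langle U\x,U\x'\rangle|\le\theta_{s,s}\|\x\|_2\|\x'\|_2$ for all $s$-sparse
$\x,\x'$ with disjoint supports. One has $\theta_{s,s}\le\delta_{2s}$.
\end{definition}

\begin{algorithm}[h]
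\caption{Proximal gradient descent for compressive sensing~\cite{jyz}}
\label{alg:1}
\begin{algorithmic}[1]
\STATE {\bf Input:} $U$, $\y$, thresholds $\tau_1,\tau_2,\ldots$, and step size
$\eta=1/(1+\gamma)$
\STATE $\x_1=0$
\FOR{$t=1,\ldots,T$}
\STATE $\x_{t+1}=\soft\big(\x_t-\eta U^\top(U\x_t-\y),\ \eta\tau_t\big)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $\S_t$ be the support of $\x_t$ in Algorithm~\ref{alg:1}. Our object is
\[
N_T=|\S_1\cup\cdots\cup\S_{T+1}|,\qquad N_\infty=\sup_TN_T.
\]
Throughout, we fix $\gamma\ge0$, $\delta>0$ and $\rho\in(0,1)$ with
\begin{equation}\label{eq:kappa}
\kappa:=\frac{2(\gamma+\delta)}{(1+\gamma)\rho}\le\frac45.
\end{equation}
Positive constants $c,C$, and the constants in $\Theta(\cdot)$, depend only on
these three numbers and may change from line to line. An instance is
\emph{admissible} if
\begin{equation}\label{eq:adm}
\delta_{3s}\le\delta\qquad\text{and}\qquad
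\sqrt s\,\tau_1\ge(\theta_{s,s}+\delta_s+\gamma)\|\x_*\|_2.
\end{equation}

\begin{definition}[$\varepsilon$-regular schedule]
Let $0\le\varepsilon\le1-\rho$. A schedule is $\varepsilon$-regular if
$r_t:=\rho\tau_t/\tau_{t+1}\in[1-\varepsilon,1]$ for every $t\ge1$.
\end{definition}

\paragraph{Remark.}
For $\varepsilon=0$ the schedule is geometric. For $\varepsilon=1-\rho$ we get
all schedules with $\rho\tau_t\le\tau_{t+1}\le\tau_t$. The parameters analyzed
in~\cite{jyz} correspond to $\delta=\gamma<1/4$, $\rho=2\sqrt\gamma$ and
$\varepsilon=0$. They satisfy \eqref{eq:kappa} and \eqref{eq:adm}.
Corollary~\ref{cor:basic} below shows that on an admissible instance every
regular schedule gives $|\S_{t+1}\setminus\S_*|\le s$ and
$\|\x_{t+1}-\x_*\|_2\le2\sqrt s\,\tau_t$. So these two guarantees do not
distinguish one regular schedule from another.

\medskip
We now state the main results.

\begin{thm}[Upper bound]\label{thm:upper}
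For every admissible instance with an $\varepsilon$-regular schedule, every $T$
and every $Q\ge2$,
\[
N_T\le CsQ^4\exp\big(C\log_+^2(\varepsilon Q)\big)+T\big\lfloor Cs/Q^2\big\rfloor.
\]
In particular, $N_\infty\le Cs^3\exp(C\log_+^2(\varepsilon^2s))$.
\end{thm}

For the lower bound, take $0<\varepsilon\le1-\rho$ and perturb a geometric
schedule at random:
\begin{equation}\label{eq:random}
\tau_t=\rho_0^{t-1}(1+\xi_t),\qquad\rho_0=\frac{\rho}{1-\varepsilon/2},\qquad
\xi_t\ \text{i.i.d.\ uniform on }[-\varepsilon/8,\varepsilon/8].
\end{equation}
Every realization is $\varepsilon$-regular, because
$r_t=(1-\varepsilon/2)(1+\xi_t)/(1+\xi_{t+1})$.

\begin{thm}[Lower bound]\label{thm:lower}
Suppose that $T\ge C\log(2/\varepsilon)$, $\varepsilon^2s\ge e^{C\sqrt{\log T}}$
and $d\ge sT^C$. Let $\x_*$ be the indicator vector of $\{1,\ldots,s\}$. There is
a matrix $U$ with $d$ columns and at most $Cs\log(ed/s)$ rows such that the
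instance is admissible for every realization of \eqref{eq:random}, and
\[
N_T\ge\varepsilon^2sT\,e^{-C\sqrt{\log T}}
\]
with probability at least $1-e^{-\sqrt T}$ over the schedule.
\end{thm}

\begin{cor}\label{cor:main}
Let $N(s,T,\varepsilon)$ be the supremum of $N_T$ over all admissible instances,
of any dimensions, with $\varepsilon$-regular schedules.
\begin{enumerate}
\item[(i)] If $\varepsilon>0$, $T\ge C\varepsilon^{-24}$ and
$\varepsilon^2s\ge e^{C\sqrt{\log T}}$, then
\[
N(s,T,\varepsilon)=\varepsilon^2sT\exp\big(-\Theta(\sqrt{\log T})\big).
\]
\item[(ii)] For all $s\ge2$ and $0\le\varepsilon\le1-\rho$,
\[
\log N(s,\infty,\varepsilon)=\Theta\big(\log s+\log_+^2(\varepsilon^2s)\big).
\]
\end{enumerate}
\end{cor}

For an exactly geometric schedule, Theorem~\ref{thm:upper} gives
$N_T\le Cs\min(T^{2/3},s^2)$. We have not optimized these two exponents. They
already show that the behavior in Corollary~\ref{cor:main} is caused by the
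perturbation. By (ii), the worst case is polynomial in $s$ exactly when
$\varepsilon\le s^{-1/2}e^{O(\sqrt{\log s})}$. The results are asymptotic and
assume exact arithmetic, and we do not determine the constants in the exponents.
The matrix in Theorem~\ref{thm:lower} is specially built. A typical matrix with
the same order of rows behaves differently.

\begin{thm}[Gaussian measurements]\label{thm:gauss}
Fix $\x_*$ and an $\varepsilon$-regular schedule with
$\sqrt s\,\tau_1\ge(2\delta+\gamma)\|\x_*\|_2$. Let $U$ have independent
$N(0,1/m)$ entries, with $m\ge Cs\log(ed/s)$. Then $N_\infty\le3s$ with
probability at least $1-e^{-cm/s}$.
\end{thm}

\section{Analysis}

Both bounds come from one count. The rescaled error remembers the threshold used
$j$ steps earlier with a weight that is exponentially small in $j$. At relative
resolution $e^{-k}$, it therefore distinguishes $e^{\Theta(k^2)}$ histories, and
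each of them can activate $se^{-\Theta(k)}$ coordinates of its own. The histories
start to repeat when $T=e^{\Theta(k^2)}$.

We begin with notation. Let $\clip(v)=\max(-1,\min(1,v))$, and define
\[
\|\w\|_\sharp=\max\big\{\|[\w]_{\S_*\cup\T}\|_2:\ |\T|\le s\big\},\qquad
\Z=\big\{\z:\ \|\z\|_2\le2\sqrt s,\ |\mathrm{supp}(\z)\setminus\S_*|\le s\big\}.
\]
If $\|\w\|_\sharp\le b\sqrt s$, then fewer than $s$ entries of $\w$ outside
$\S_*$ exceed $b$ in magnitude. For $\av$ supported on $\S_*$, put
\[
\Phi(\av,\w)=\soft(\av+\w,1)-\av=\w-\clip(\av+\w).
\]
Finally, set
\[
M=\frac{I-\eta U^\top U}{\rho},\qquad\av_t=\frac{\x_*}{\eta\tau_t},\qquad
\z_t=\frac{\rho(\x_t-\x_*)}{\eta\tau_t}.
\]
In these variables Algorithm~\ref{alg:1} reads
\begin{equation}\label{eq:rec}
\x_{t+1}-\x_*=\eta\tau_t\Phi(\av_t,M\z_t),\qquad\z_{t+1}=r_t\Phi(\av_t,M\z_t).
\end{equation}
An index $j\notin\S_*$ belongs to $\S_{t+1}$ if and only if $|[M\z_t]_j|>1$.

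The first result describes one step. Part (ii) is a version of the sparsity
argument of~\cite{jyz}.

\begin{thm}\label{thm:step}
Let $\delta_{3s}\le\delta$, let $\av$ be supported on $\S_*$, and let $\z,\z'\in\Z$.
\begin{enumerate}
\item[(i)] $\|M\z\|_\sharp\le\frac45\sqrt s$ and
$\|M(\z-\z')\|_\sharp\le\frac{\kappa}{\sqrt2}\|\z-\z'\|_2$.
\item[(ii)] If $\|\w\|_\sharp\le\sqrt s$, then $\Phi(\av,\w)\in\Z$.
\item[(iii)] $\|\Phi(\av,M\z)-\Phi(\av,M\z')\|_2\le\kappa\|\z-\z'\|_2$.
\end{enumerate}
\end{thm}
\begin{proof}
Since $M=\frac\eta\rho(\gamma I+I-U^\top U)$, its principal submatrices of order
at most $3s$ have norm at most $\kappa/2$. Hence
$\|M\vv\|_\sharp\le\frac\kappa2\|\vv\|_2$ whenever $\vv$ has at most $s$ nonzero
entries outside $\S_*$. This gives the first claim of (i). For the second, write
$\z-\z'=\vv+\vv'$, where each summand equals $(\z-\z')/2$ on $\S_*$ and carries
at most $s$ of the other entries. Then
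$\|\vv\|_2+\|\vv'\|_2\le\sqrt2\|\z-\z'\|_2$.

In (ii), fewer than $s$ entries of $\w$ outside $\S_*$ survive thresholding.
Also $|[\Phi(\av,\w)]_j|$ is at most $|[\w]_j|+1$ on $\S_*$ and at most
$|[\w]_j|$ elsewhere. Thus $\|\Phi(\av,\w)\|_2\le\|\w\|_\sharp+\sqrt s$.

In (iii), the difference is supported on $\S_*$ and at most $2s$ other indices.
The map $\Phi(\av,\cdot)$ is $1$-Lipschitz in each entry, so the difference has
norm at most $\sqrt2\|M(\z-\z')\|_\sharp$. Now apply (i).
\end{proof}

\begin{cor}\label{cor:basic}
For an admissible instance with an $\varepsilon$-regular schedule, and every
$t\ge1$, we have $\z_{t+1}\in\Z$, $|\S_{t+1}\setminus\S_*|\le s$ and
$\|\x_{t+1}-\x_*\|_2\le2\sqrt s\,\eta\tau_t$.
\end{cor}
\begin{proof}
We have $M\z_1=-(\gamma I+I-U^\top U)\x_*/\tau_1$, so
$\|M\z_1\|_\sharp\le\sqrt s$ by \eqref{eq:adm}. The claims follow by induction
from \eqref{eq:rec}, $r_t\le1$ and Theorem~\ref{thm:step}(i),(ii).
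\end{proof}

Next we bound the number of essentially different states of a run.

\begin{thm}\label{thm:cover}
Under the assumptions of Corollary~\ref{cor:basic}, for every $Q\ge2$ the times
$t\ge2$ can be divided into at most $CQ^4\exp(C\log_+^2(\varepsilon Q))$ classes
so that $\|\z_t-\z_{t'}\|_2\le C\sqrt s/Q$ within each class.
\end{thm}
\begin{proof}
The thresholds do not increase, so each term of
\[
E_t=\sum_{i\in\S_*}\min(|[\av_t]_i|,Q+1)\in[0,(Q+1)s]
\]
is nondecreasing in $t$. Fix $2\le t<t'$, let $\w=M\z_t$, and consider
\[
\Phi(\av_t,\w)-\Phi(\av_{t'},\w)=\clip(\av_{t'}+\w)-\clip(\av_t+\w).
\]
This vector is supported on $\S_*$, and its entries are at most $2$ in magnitude.
At most $s/Q^2$ indices $i\in\S_*$ have $|[\w]_i|>Q$. For any other $i$, the
function $a\mapsto\clip(a+[\w]_i)$ is $1$-Lipschitz and is constant on
$[Q+1,\infty)$ and on $(-\infty,-Q-1]$. The $i$th entry is then at most the
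increase of the $i$th term of $E_t$, and its square is at most twice that
increase. Together with Theorem~\ref{thm:step}, this gives
\begin{equation}\label{eq:diff}
\|\z_{t'+1}-\z_{t+1}\|_2\le\kappa\|\z_{t'}-\z_t\|_2+2\sqrt s\,|r_{t'}-r_t|
+\sqrt{4s/Q^2+2(E_{t'}-E_t)}.
\end{equation}

Let $k=\lceil\log Q/\log(1/\kappa)\rceil$. Give each of the times $2,\ldots,k+1$
its own class. Classify the times $t\ge k+2$ by the two tuples
\[
\big(\lfloor Q^2E_{t-j}/s\rfloor\big)_{j=1}^k,\qquad
\big(\lfloor Q\kappa^{j/2}(1-r_{t-j})\rfloor\big)_{j=1}^k.
\]
For two times in one class, $k$ applications of \eqref{eq:diff} yield
\[
\|\z_{t'}-\z_t\|_2\le4\kappa^k\sqrt s
+\frac{\sqrt s}{Q}\sum_{j=1}^k\kappa^{j-1}\big(2\kappa^{-j/2}+\sqrt6\big)
\le\frac{C\sqrt s}{Q}.
\]
Each entry of the first tuple is nondecreasing in $t$, so this tuple takes at
most $1+kQ^2(Q+1)\le CQ^4$ values. The second takes at most
$\prod_j(1+\lfloor\varepsilon Q\kappa^{j/2}\rfloor)$ values. At most
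$C\log_+(\varepsilon Q)$ of these factors exceed $1$, and each such factor is at
most $2\varepsilon Q$. The product is therefore at most
$C\exp(C\log_+^2(\varepsilon Q))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Mark the at most $2s$ indices of $\S_*\cup\S_2$. Choose a representative $t'$ in
each class of Theorem~\ref{thm:cover}, and mark the indices $j\notin\S_*$ with
$|[M\z_{t'}]_j|>4/5$. By Theorem~\ref{thm:step}(i), there are fewer than $s$ of
them per class.

Let $t\ge2$ have representative $t'$. Every unmarked $j\in\S_{t+1}$ satisfies
$|[M(\z_t-\z_{t'})]_j|>1/5$. There are at most $s$ such indices by
Corollary~\ref{cor:basic}, so their number is at most
$25\|M(\z_t-\z_{t'})\|_\sharp^2\le Cs/Q^2$. This number is an integer, and
summing over $t$ proves the first claim. If $Q$ is a large constant times
$\sqrt s$, the floor vanishes, which proves the second.
\end{proof}

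\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
With probability at least $1-2e^{-cm}$ we have $\delta_{3s}\le\delta$
\cite[Theorem~9.2]{fr}. The instance is then admissible, and
$|\S_*\cup\S_2|\le2s$.

Fix $j\notin\S_*$. Let $U_j$ be the $j$th column, let $U'$ be the matrix without
it, and let $\z_t'$ be the states of the run on $U'$. If $j$ first appears in
$\S_{t+1}$ with $t\ge2$, the two runs agree up to time $t$. Hence
$|\langle U_j,U'\z_t'\rangle|>\rho/\eta$.

Condition on $U'$, and assume that its constant $\delta_{3s}$ is at most
$\delta$. The set $\mathcal K=\{0\}\cup\{U'\z_t':t\ge2\}$ has diameter at most
$C\sqrt s$. Differences of states are $3s$-sparse, so by
Theorem~\ref{thm:cover} its covering numbers satisfy
$\log n(C\sqrt s/Q)\le C\log^2Q$ for $Q\ge2$. Dudley's
inequality~\cite[Theorem~8.1.6]{vershynin} states that, with probability at least
$1-2e^{-u^2}$,
\[
\sqrt m\sup_{\vv\in\mathcal K}|\langle U_j,\vv\rangle|
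\le C\Big(\int_0^\infty\sqrt{\log n(r)}\,dr+u\,\mathrm{diam}\,\mathcal K\Big).
\]
The right side is at most $C\sqrt s(1+u)$. So the supremum exceeds $\rho/\eta$
with probability at most $2e^{-cm/s}$. By Markov's inequality, the probability
that $\delta_{3s}\le\delta$ and more than $s$ such indices $j$ exist is at most
$2(d/s)e^{-cm/s}$. The condition on $m$ finishes the proof.
\end{proof}

We turn to the lower bound. The true support will act as a linear memory of the
recent thresholds. A second group of columns will compute periodic features of
that memory, and a third group will recognize the features. The next theorem
supplies the features. Let $D(v)$ be the distance from $v\in\R$ to the nearest
integer.

\begin{thm}\label{thm:features}
Let $k,K,s_0$ be positive integers, let $\N=\{-3K,\ldots,3K\}^k$, and let
$n\ge C(s_0+4^k)\log^4|\N|$. There exist $\omega_i\in[-\frac12,\frac12]^k$ and
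$\beta_i\in[-\frac12,\frac12]$, $i=1,\ldots,n$, such that the vectors
$\psi(\nu)\in\R^n$ with entries
$\psi_i(\nu)=\cos(2\pi(\langle\omega_i,\nu\rangle+\beta_i))$ have two properties.
\begin{enumerate}
\item[(a)] For all weights $q_\nu\in[0,1]$ with $\sum_{\nu\in\N}q_\nu\le s_0$, we
have $\|\frac1n\sum_\nu q_\nu\psi(\nu)\psi(\nu)^\top\|_2\le1$.
\item[(b)] If $\nu\in\N$, $p\in\R^k$, $\|p-\nu\|_\infty\le\frac12$ and
$|o|\le\frac18$, then
\[
-\frac1n\sum_{i=1}^nD(\langle\omega_i,p\rangle+\beta_i+o)\,\psi_i(\nu)
\ge\frac{2^{-k}}{20}.
\]
\end{enumerate}
\end{thm}
\begin{proof}
Draw the pairs $(\omega_i,\beta_i)$ independently and uniformly. The functions
$\sqrt2\cos(2\pi(\langle\omega,\nu\rangle+\beta))$, $\nu\in\N$, are orthonormal
and bounded by $\sqrt2$. We use the following result \cite{rv},
\cite[Theorem~12.31]{fr}. If $|\N|$ orthonormal functions bounded by $\sqrt2$ are
sampled at $n\ge Cs_0\log^4|\N|$ independent points, then the sampling matrix
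divided by $\sqrt n$ has $\delta_{s_0}\le1/2$ with probability at least
$1-|\N|^{-\log^3|\N|}>1/2$. This gives (a) for weights in $\{0,1\}$. The other
weight vectors are convex combinations of these, so (a) follows.

For (b), the Fourier series
$D(v)=\frac14-\frac2{\pi^2}\sum_{j\text{ odd}}j^{-2}\cos(2\pi jv)$ shows that the
left side has expectation
\[
\frac{\cos(2\pi o)}{\pi^2}\prod_{j=1}^k
\frac{\sin(\pi(p_j-\nu_j))}{\pi(p_j-\nu_j)}
\ge\frac{(2/\pi)^k}{\sqrt2\,\pi^2}\ge0.07\cdot2^{-k}.
\]
Each summand is bounded by $1/2$ and is $1$-Lipschitz in $(p,o)$ for the $\ell_1$
norm. For each $\nu$, take a net of the pairs $(p,o)$ with mesh $2^{-k}/100$ and
size at most $e^{Ck^2}$. By Hoeffding's inequality, the probability of a downward
deviation of $2^{-k}/100$ at some net point is at most
$|\N|e^{Ck^2}\exp(-cn4^{-k})<1/2$. Outside this event (b) holds. Thus (a) and (b)
hold together with positive probability.
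\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Condition \eqref{eq:kappa} implies $\delta\le\frac25-\frac35\gamma$. Also
$\rho\le\rho_0\le2\rho/(1+\rho)<1$.

\medskip\noindent\emph{Step 1: parameters.} Set
\[
\alpha=\frac{\eta\delta}8\le\frac1{20},\qquad
\mu=\frac{1-\eta}{\rho_0}\le\frac25,\qquad
\zeta=\frac\varepsilon{160},\qquad k=\lceil\sqrt{\log T}\rceil+1.
\]
Thus $\xi_t$ is uniform on $[-20\zeta,20\zeta]$. Further, set
\[
K=\lceil(2e/\alpha)^k\rceil,\qquad h=\frac\zeta K,\qquad\Gamma=50\cdot2^k,
\]
\[
n=\Big\lfloor\frac{\alpha^2s}{52(k+1)K}\Big\rfloor,\qquad
R=\Big\lfloor\frac{\alpha^2h^2n}{52K\Gamma^2}\Big\rfloor,\qquad
s_0=\Big\lceil\frac{3s}R\Big\rceil.
\]
The hypothesis lets us assume $\varepsilon^2s\ge e^{C'k}$ with $C'$ as large as
we wish. Then $k<s$ and, with $C$ independent of $C'$,
\begin{equation}\label{eq:sizes}
n\ge se^{-Ck},\qquad1\le\varepsilon^2se^{-Ck}\le R\le s,\qquad
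s_0\le\varepsilon^{-2}e^{Ck},\qquad\log|\N|\le Ck^2.
\end{equation}
For large $C'$, Theorem~\ref{thm:features} applies. Fix the $\omega_i$ and
$\beta_i$ that it provides.

Divide the columns into $\S_*=\{1,\ldots,s\}$, a set $\F$ of \emph{features}, and
a set $\Out$ of \emph{outputs}. The features are indexed by the pairs $(i,l)$
with $1\le i\le n$ and $-6K\le l\le6K$. Hence
$|\F|\le13nK\le\alpha^2s/(4(k+1))$. Each $\nu\in\N$ is the label of $R$ outputs,
and the remaining outputs have no label. There are enough columns, because
$2s+R|\N|\le sT^C\le d$.

\medskip\noindent\emph{Step 2: three matrices.}
Let $\vv_0=\mathbf1/\sqrt s\in\R^s$, and let
$[\vv_j]_i=\sqrt{2/s}\cos(\pi j(i-\frac12)/s)$ for $1\le j\le k$. The matrix
$V=[\vv_0,\ldots,\vv_k]$ has orthonormal columns. Define
\[
J=\frac\alpha2\sum_{j=0}^{k-1}(\vv_j\vv_{j+1}^\top+\vv_{j+1}\vv_j^\top),
\qquad\text{so that }\|J\|_2\le\alpha.
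\]
Then $(\mu I+J)V=VL$, where $L$ is tridiagonal with diagonal entries $\mu$ and
off-diagonal entries $\alpha/2$. Its $\ell_1$ operator norm is at most $1/2$.
Index $\R^{k+1}$ from $0$, and put $u=(1,0,\ldots,0)^\top$ and
$\bar X=(I-L)^{-1}u$. Then $\bar X_0\ge1$ and $\|\bar X\|_1\le2$. Define linear
maps of $X\in\R^{k+1}$ by
\[
\sigma(X)=X_0/\bar X_0,\qquad Y(X)=\big(X_j-\sigma(X)\bar X_j\big)_{j=1}^k.
\]
They satisfy $Y(\bar X)=0$ and $\|Y(X)\|_1\le\|X\|_1$.

Define $A\in\R^{\F\times\S_*}$ as follows. For $\vv\in\R^s$ and
$X=-V^\top\vv/\sqrt s$,
\[
[A\vv]_{(i,l)}=\sigma(X)\big(1-10\zeta+h(\beta_i-l/2)\big)
+\langle\omega_i,Y(X)\rangle.
\]
The right side is at most $|X_0|+\frac12\|X\|_1$ in magnitude. So every row of
$A$ has norm at most $2\sqrt{(k+1)/s}$, and the bound on $|\F|$ gives
$\|A\|_2\le\alpha$.

Let $f_{-6K}=1$ and $f_l=2(-1)^l$ for $-6K<l\le6K$. Comparing slopes shows that
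\begin{equation}\label{eq:wave}
D(v)=\sum_lf_l\,[v-l/2]_+\quad\text{for }|v|\le3K,
\end{equation}
and $\sum_lf_l^2\le52K$. Define $B\in\R^{\Out\times\F}$ by giving each output
with label $\nu$ the row with entries $-\Gamma f_l\psi_i(\nu)/(hn)$. Unlabeled
outputs get zero rows. Consider at most $3s$ rows, of which $R_\nu$ have label
$\nu$. By Theorem~\ref{thm:features}(a) with $q_\nu=R_\nu/R$, the squared norm of
this submatrix is
\[
\frac{\Gamma^2\sum_lf_l^2}{h^2n}
\Big\|\frac1n\sum_\nu R_\nu\psi(\nu)\psi(\nu)^\top\Big\|_2
\le\frac{52K\Gamma^2R}{h^2n}\le\alpha^2.
\]

\medskip\noindent\emph{Step 3: the measurement matrix.}
Let $W$ have columns indexed by $\Out$, at most $Cs\log(ed/s)$ rows, and
restricted isometry constant of order $3s$ at most $\delta/4$. A Gaussian matrix
has this property with positive probability~\cite[Theorem~9.2]{fr}. Put
\[
G=I-\frac{\rho_0}\eta\begin{pmatrix}J&A^\top\\A&0\end{pmatrix},\qquad
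B_0=\frac{\rho_0}\eta\begin{pmatrix}0\\B^\top\end{pmatrix},\qquad
U=\begin{pmatrix}G^{1/2}&-G^{-1/2}B_0\\0&W\end{pmatrix}.
\]
Here $\|G-I\|_2\le\delta/4$, and any $3s$ columns of $B_0$ form a matrix of norm
at most $\delta/8$. Split a $3s$-sparse unit vector $\x$ into its part $\x'$ on
$\S_*\cup\F$ and its part $\x''$ on $\Out$. Then
\[
\|U\x\|_2^2=\langle\x',G\x'\rangle-2\langle\x',B_0\x''\rangle
+\|G^{-1/2}B_0\x''\|_2^2+\|W\x''\|_2^2.
\]
This differs from $1$ by at most
$\delta/4+\delta/8+2(\delta/8)^2+\delta/4\le\delta$. Moreover
$\theta_{s,s}+\delta_s+\gamma\le2\delta+\gamma\le4/5<\tau_1$. So the instance is
admissible, and $U$ has at most $Cs\log(ed/s)$ rows.

The matrix $P=(I-\eta U^\top U)/\rho_0$ has the blocks
\[
[P]_{\S_*,\S_*}=\mu I+J,\qquad[P]_{\F,\S_*}=A,\qquad
[P]_{\Out,\S_*}=0,\qquad[P]_{\Out,\F}=B.
\]
With $\ev_t=(\x_{t+1}-\x_*)/(\eta\rho_0^{t-1})$ and
$\mathbf b_t=\x_*/(\eta\rho_0^{t-1})$, step $t$ of the algorithm is
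\[
\ev_t=\Psi_t(\ev_{t-1}),\qquad
\Psi_t(\ev)=\soft(\mathbf b_t+P\ev,\,1+\xi_t)-\mathbf b_t.
\]
The two normalizations are related by
\begin{equation}\label{eq:ze}
\z_t=\frac{1-\varepsilon/2}{1+\xi_t}\,\ev_{t-1},\qquad
M\z_t=\frac{P\ev_{t-1}}{1+\xi_t},
\end{equation}
and the first factor is at most $1$. By \eqref{eq:rec} and
Theorem~\ref{thm:step}(iii), $\Psi_t$ contracts distances by the factor
$\kappa\rho/\rho_0\le\kappa$ between states whose $\z_t$ lie in $\Z$. By
Theorem~\ref{thm:step}(i),(ii), a run started from such a state keeps its $\z_t$
in $\Z$.

\medskip\noindent\emph{Step 4: the resting state.}
Call $\ev$ \emph{calm} if it is supported on $\S_*$ and equals
$-\sqrt s\,V(\bar X+g)$ there, with $\|g\|_1\le2\zeta$. For a calm state, write
\[
\sigma=\sigma(\bar X+g),\qquad p=\frac{Y(g)}{\sigma h},\qquad
\phi_i=\langle\omega_i,p\rangle+\beta_i.
\]
Then $|\sigma-1|\le2\zeta\le1/80$, $\|p\|_1\le3K$ and $|\phi_i|\le2K$. The input
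to a feature is
\begin{equation}\label{eq:input}
[P\ev]_{(i,l)}=\sigma\big(1-10\zeta+h(\phi_i-l/2)\big)\in(0,\,1-3\zeta],
\end{equation}
since $h|\phi_i-l/2|\le5\zeta$. The input to every output is zero. On $\S_*$, the
entries of $P\ev$ are at most $\sqrt2\|L(\bar X+g)\|_1\le2$ in magnitude, while
the entries of $\mathbf b_t$ are at least $4$ for all $t\ge t_1$, where
$t_1\le C$. For such $t$, thresholding on $\S_*$ simply subtracts $1+\xi_t$, so
\begin{equation}\label{eq:memory}
[\Psi_t(\ev)]_{\S_*}=-\sqrt s\,V(\bar X+Lg+\xi_tu).
\end{equation}
If $|\xi_t|\le\zeta$, then \eqref{eq:input} and \eqref{eq:memory} show that
$\Psi_t(\ev)$ is again calm.

Let $\bar\ev$ be the calm state with $g=0$. Its norm is at most $2\sqrt s$, so
the corresponding $\z_t$ lies in $\Z$. For $t\ge t_1$ and any $\xi_t$, the vector
$\Psi_t(\bar\ev)-\bar\ev$ is supported on $\S_*\cup\F$ and has entries at most
$|\xi_t|$ in magnitude. The actual run therefore satisfies
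\[
\|\ev_t-\bar\ev\|_2\le\kappa\|\ev_{t-1}-\bar\ev\|_2+\tfrac{\varepsilon}{8}\sqrt{2s}.
\]
We have $\|\ev_t\|_2\le3\sqrt s$ by Corollary~\ref{cor:basic}, and
$\sqrt2/(8(1-\kappa))<0.9$. Since $T\ge C\log(2/\varepsilon)$, it follows that
\begin{equation}\label{eq:rest}
\|\ev_t-\bar\ev\|_2\le\varepsilon\sqrt s\qquad\text{for all }t\ge T/2.
\end{equation}

\medskip\noindent\emph{Step 5: a good episode activates $R/2$ outputs.}
Let $H$ be the least integer with $H\ge k+1$ and
$\kappa^{2H}\varepsilon^2s\le R/2$. By \eqref{eq:sizes}, $H\le Ck$. Among the
steps in $[T/2+1,T]$, choose at least $T/(4(H+2))$ disjoint blocks of $H+2$
consecutive steps, and call them \emph{episodes}.

Consider an episode $t-H,\ldots,t+1$. Start a reference run at
$\ev'_{t-H-1}=\bar\ev$, with the same thresholds as the actual run. Call the
episode \emph{quiet} if $|\xi_{t-H}|,\ldots,|\xi_{t-1}|\le\zeta$. This has
probability $20^{-H}$. In a quiet episode $\ev'_{t-1}$ is calm, with
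\begin{equation}\label{eq:g}
g=\sum_{j=0}^{H-1}\xi_{t-1-j}L^ju.
\end{equation}
Let $\sigma,p,\phi_i$ refer to this state. The \emph{label} of the episode is the
point $\nu\in\N$ obtained by rounding the entries of $p$.

Call a quiet episode \emph{good} if
\[
\sigma(1-10\zeta)-(1+\xi_t)=\sigma ho\qquad\text{for some }|o|\le1/8.
\]
This confines $\xi_t$ to an interval of length $\sigma h/4$ inside
$[-13\zeta,-7\zeta]$. Given the earlier perturbations, its probability is
\begin{equation}\label{eq:pulse}
\frac{\sigma}{160K}\in\Big[\frac1{200K},\frac1{100K}\Big].
\end{equation}
In a good episode, \eqref{eq:input} gives
$[\ev_t']_{(i,l)}=\sigma h[\phi_i+o-l/2]_+$, and $\ev'_t$ vanishes on $\Out$. By
\eqref{eq:wave} and Theorem~\ref{thm:features}(b), every output $j$ with label
$\nu$ receives
\[
[P\ev_t']_j=-\frac{\sigma\Gamma}n\sum_{i=1}^nD(\phi_i+o)\psi_i(\nu)\ge\frac52\sigma.
\]
Hence $[M\z'_{t+1}]_j>2$ by \eqref{eq:ze}. On the other hand,
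Theorem~\ref{thm:step}(i), \eqref{eq:ze}, contraction and \eqref{eq:rest} give
\[
\|M(\z_{t+1}-\z'_{t+1})\|_\sharp\le\|\ev_t-\ev_t'\|_2
\le\kappa^H\varepsilon\sqrt s\le\sqrt{R/2}.
\]
Since $R\le s$, the two inputs differ by more than $1$ at no more than $R/2$ of
the $R$ outputs with label $\nu$. The others belong to $\S_{t+2}$.

\medskip\noindent\emph{Step 6: labels rarely repeat.}
Whether an episode is good, and its label, depend only on its own perturbations.
The matrix $[u,Lu,\ldots,L^ku]$ is triangular with diagonal entries
$(\alpha/2)^j$, $0\le j\le k$. By \eqref{eq:g}, given that the episode is quiet,
$g$ has a density bounded by $(2\zeta)^{-k-1}(2/\alpha)^{k(k+1)/2}$.

The entry $g_0$ lies in an interval of length $4\zeta$. Given $g_0$, a prescribed
label confines each of the other $k$ entries to an interval of length
$\sigma h\le2\zeta/K$. Thus, given that the episode is quiet, each label has
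probability at most
\[
2K^{-k}(2/\alpha)^{k(k+1)/2}\le2e^{-k^2}.
\]
By \eqref{eq:pulse}, given that the episode is good, each label has probability
at most $4e^{-k^2}\le1/(2T)$.

Earlier episodes have used fewer than $T$ labels. So, whatever happened before,
an episode is good and has a new label with probability at least
$\pi_0=20^{-H}/(400K)\ge e^{-Ck}$. The number of such episodes stochastically
dominates a binomial variable with mean
\[
\Lambda\ge\frac{\pi_0T}{4(H+2)}\ge Te^{-Ck}\ge8\sqrt T,
\]
where the last inequality uses that $T$ exceeds a large constant. By Chernoff's
bound, this number is at least $\Lambda/2$ with probability at least
$1-e^{-\Lambda/8}\ge1-e^{-\sqrt T}$. Different labels have disjoint sets of
outputs. On this event, Step 5 and \eqref{eq:sizes} give
$N_T\ge R\Lambda/4\ge\varepsilon^2sTe^{-C\sqrt{\log T}}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
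The lower bound in (i) is Theorem~\ref{thm:lower}. For the upper bound, apply
Theorem~\ref{thm:upper} with $Q=e^v/\varepsilon$ and $v=c\sqrt{\log T}$. For
small $c$ and $T\ge C\varepsilon^{-24}$,
\[
N_T\le s\varepsilon^{-4}T^{1/4}+C\varepsilon^2sTe^{-2v}
\le\varepsilon^2s\big(\sqrt T+CTe^{-2v}\big)\le\varepsilon^2sTe^{-v}.
\]

The upper bound in (ii) is Theorem~\ref{thm:upper}. For the lower bound, a
geometric schedule gives $\x_t\to\x_*$, so $N(s,\infty,\varepsilon)\ge s$. Put
$v=\log_+(\varepsilon^2s)$. If $v=0$, we are done. Otherwise let
$T=\lfloor e^{cv^2}\rfloor$, with $c$ small enough that
$\varepsilon^2s\ge e^{C\sqrt{\log T}}$. If $T\ge C\log(2/\varepsilon)$, then
Theorem~\ref{thm:lower} gives $N(s,\infty,\varepsilon)\ge T$. If not, then
$\varepsilon>s^{-1/2}$ implies $v^2\le C\log s$, and the bound
$N(s,\infty,\varepsilon)\ge s$ suffices.
\end{proof}

\begin{thebibliography}{99}
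\bibitem{bc} S.~Boyd and L.~O. Chua. Fading memory and the problem of
approximating nonlinear operators with Volterra series. \emph{IEEE Trans.
Circuits Syst.}, 32, 1985.
\bibitem{ct} E.~J. Cand\`es and T.~Tao. Decoding by linear programming.
\emph{IEEE Trans. Inform. Theory}, 51, 2005.
\bibitem{foucart} S.~Foucart. The sparsity of LASSO-type minimizers.
arXiv:2209.04986.
\bibitem{fr} S.~Foucart and H.~Rauhut. \emph{A Mathematical Introduction to
Compressive Sensing}. Birkh\"auser, 2013.
\bibitem{ftz} S.~Foucart, E.~Tadmor and M.~Zhong. On the sparsity of LASSO
minimizers in sparse data recovery. arXiv:2004.04348.
\bibitem{gl} K.~Gregor and Y.~LeCun. Learning fast approximations of sparse
coding. In \emph{ICML}, 2010.
\bibitem{hyz} E.~T. Hale, W.~Yin and Y.~Zhang. Fixed-point continuation for
$\ell_1$-minimization: methodology and convergence. \emph{SIAM J. Optim.}, 19, 2008.
\bibitem{jyz} R.~Jin, T.~Yang and S.~Zhu. A new analysis of compressive sensing
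by stochastic proximal gradient descent. arXiv preprint, April 2013.
\bibitem{kt} A.~N. Kolmogorov and V.~M. Tikhomirov. $\varepsilon$-entropy and
$\varepsilon$-capacity of sets in function spaces. \emph{Uspekhi Mat. Nauk}, 14, 1959.
\bibitem{my} J.~Mairal and B.~Yu. Complexity analysis of the Lasso regularization
path. In \emph{ICML}, 2012. arXiv:1205.0079.
\bibitem{maleki} A.~Maleki. Coherence analysis of iterative thresholding
algorithms. In \emph{Allerton Conference}, 2009.
\bibitem{nsh} J.~Nutini, M.~Schmidt and W.~Hare. ``Active-set complexity'' of
proximal gradient: how long does it take to find the sparsity pattern?
arXiv:1712.03577.
\bibitem{rr} A.~Rahimi and B.~Recht. Random features for large-scale kernel
machines. In \emph{NIPS}, 2007.
\bibitem{rv} M.~Rudelson and R.~Vershynin. On sparse reconstruction from Fourier
and Gaussian measurements. \emph{Comm. Pure Appl. Math.}, 61, 2008.
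\bibitem{tg} J.~A. Tropp and A.~C. Gilbert. Signal recovery from random
measurements via orthogonal matching pursuit. \emph{IEEE Trans. Inform. Theory},
53, 2007.
\bibitem{vershynin} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge
University Press, 2018.
\bibitem{xz} L.~Xiao and T.~Zhang. A proximal-gradient homotopy method for the
sparse least-squares problem. \emph{SIAM J. Optim.}, 23, 2013. arXiv:1203.3002.
\bibitem{hpm} T.~Yang, L.~Zhang, R.~Jin, S.~Zhu and Z.-H. Zhou. A simple homotopy
proximal mapping algorithm for compressive sensing. arXiv:1412.1205.
\end{thebibliography}
\end{document}
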